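# Ranking Each Part Once: Universal Solutions for Submodular Cover with Partition Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for Submodular Cover with Partition Constraints (SCP) must be told what share of the budget each of the $N$ parts receives. We ask what it costs to rank the elements of each part once, before the shares are known, and to answer every later instance with prefixes of these rankings. For monotone objectives, we determine how much the budget must grow to reach a $1-\epsilon$ fraction of the threshold. With two parts the factor is $\Theta(\log(1/\epsilon))$, and it is achieved in polynomial time. With $N\ge3$ parts it is $\Theta(N/\epsilon)$ whenever $\epsilon\le c/\log^2N$, so running greedy in each part separately is optimal up to a constant. Larger $\epsilon$ helps little: for every $\delta>0$, a budget $N^{1-\delta}$ times the optimum may reach only a polynomially small fraction of the threshold, even for a matroid rank function. All lower bounds are unconditional.

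## 1 Introduction

Data selection often happens in two stages. First the items of each source, language or demographic group are put in order of usefulness. Later someone decides how much to take from each group, and may revise that decision many times. This loses nothing when utility is additive. It can lose a great deal when items from different groups make each other redundant.

Submodular functions model such redundancy. Let $U$ be a set of size $n$, let $f:2^U\to\mathbb R_{\ge0}$, and write $\Delta f(S,A)=f(S\cup A)-f(S)$. The function $f$ is *monotone submodular* if $\Delta f(S,\{x\})\ge\Delta f(S',\{x\})\ge0$ whenever $S\subseteq S'$. All objectives in this paper are monotone submodular and vanish on the empty set.

Chen, Chen and Crawford [6] introduced the SCP problem. The ground set is divided into parts $U_1,\dots,U_N$. Given positive proportions $p_1,\dots,p_N$ summing to one and a threshold $0<\tau\le f(U)$, the optimal budget is
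$$v_{OPT}(p,\tau)=\min\{v:\text{ some }S\text{ has }f(S)\ge\tau\text{ and }|S\cap U_j|\le p_jv\text{ for all }j\}.$$
Their block-greedy method reaches $(1-\epsilon)\tau$ with budget $O(\log(1/\epsilon))\,v_{OPT}$. It visits the parts in turn and takes blocks whose sizes are proportional to $p$. The order in which it selects from a part therefore depends on $p$, and new proportions require a new run.

Can this dependence be removed? We look for one ranking of each part whose prefixes are good for all $p$ and $\tau$ at once. Let $\beta^*(N,\epsilon)$ be the smallest factor on the budget with which such rankings always reach $(1-\epsilon)\tau$. We show the following.

1. Section 2.1 proves that $\beta^*(2,\epsilon)=\Theta(\log(1/\epsilon))$. For two parts, the guarantee of [6] is thus available up to a constant without knowing $p$. For fixed $N$ the same algorithm gives the factor $O(\log^{N-2}n\cdot\log(1/\epsilon))$. Ranking each part separately gives $\lceil N/\epsilon\rceil$.

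2. Section 2.2 proves that $\beta^*(N,\epsilon)=\Theta(N/\epsilon)$ for all $N\ge3$ and $\epsilon\le c/\log^2N$. A third part makes the dependence on $\epsilon$ exponentially worse, and in this range coordination between parts saves only a constant factor in the worst case. We also show that the exponent $N-2$ above is optimal.

3. Section 2.3 proves that a factor $N^{1-o(1)}$ is needed to reach any fixed positive fraction of $\tau$. It also shows that $\beta^*(N,\epsilon)\ge N^{1-o(1)}/\epsilon$ uniformly over $\epsilon\le1/2$.

For $\epsilon$ above $c/\log^2N$, a gap of $N^{o(1)}$ remains between the upper and lower bounds.

### 1.1 Related Work

For known proportions, the block-greedy algorithm of [6] has a logarithmic budget factor. Feldman and Kuhnle [7] obtain value $1-\epsilon$ with violation $\lceil\ln(1/\epsilon)\rceil$ for any given matroid. With one part, the greedy order serves all budgets at once [10]. Grouping budgets by powers of two is standard in incremental optimization [9]. In those settings the constraints form a chain, whereas quota vectors are only partially ordered.

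The closest earlier work concerns assigning clients to servers. This is the special case in which a part is the set of edges at one client, quotas are zero or one, and $f$ counts the servers reached. Awerbuch et al. [3] prove a polynomial lower bound on the throughput loss of oblivious assignments. Konrad and Rosén [8] study sparse subgraphs that serve every subset of clients.

Assadi et al. [2] show that the obstructions to such subgraphs are *Matching-Contractors*, relatives of Ruzsa–Szemerédi graphs (see [1]). For small $\delta$ they construct examples with $N^{1+\Omega(\delta^2)}$ edges and contraction $N^{1/4-O(\delta)}$, and they leave the maximum density open. Definition 2.6 is a submodular version of their notion. Our examples have $N^{2-\delta}$ elements and polynomial contraction, with a smaller exponent than theirs. They are not graphs, so they do not settle the question in [2].

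Balcan and Harvey [4] construct matroids that give low rank to many prescribed, nearly disjoint sets. Our low-rank sets overlap heavily. We handle the overlaps by uncrossing over a lattice, in the spirit of [5], using the bounded-degree polynomial closure studied by Nie and Wang [11].

## 2 Algorithms and Theoretical Analyses

A *ranking* $\pi$ consists of a linear order on each part. For $y\in\mathbb R_{\ge0}^N$, the set $\pi[y]$ contains the first $\min\{\lfloor y_j\rfloor,|U_j|\}$ elements of each $U_j$. For a *quota vector* $k\in\mathbb Z_{\ge0}^N$, put
$$OPT(k)=\max\{f(S):|S\cap U_j|\le k_j\text{ for all }j\}.$$
We write $\log$ for $\log_2$ and assume $0<\epsilon<1$.

**Definition 2.1.** A ranking $\pi$ is *$(\beta,\gamma)$-universal* if $f(\pi[\beta\,v_{OPT}(p,\tau)\,p])\ge\gamma\tau$ for all $p$ and $\tau$. The number $\beta^*(N,\epsilon)$ is the least positive integer $\beta$ such that every instance with $N$ parts has a $(\beta,1-\epsilon)$-universal ranking.

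Adding worthless parts shows that $\beta^*$ is nondecreasing in $N$. It is convenient to replace proportions by quotas.

**Lemma 2.2.** A ranking $\pi$ is $(\beta,\gamma)$-universal if and only if $f(\pi[\beta k])\ge\gamma\,OPT(k)$ for every quota vector $k$.

*Proof.* If the condition holds, apply it to $k=\lfloor v_{OPT}(p,\tau)p\rfloor$, which has $OPT(k)\ge\tau$.

Conversely, take $k$ with $OPT(k)>0$. Let $y=k+\xi\mathbf 1$, with $\xi>0$ so small that $\lfloor\beta y\rfloor=\lfloor\beta k\rfloor$. For $p=y/\|y\|_1$ and $\tau=OPT(k)$ we have $v_{OPT}\le\|y\|_1$. Hence $\pi[\beta v_{OPT}p]\subseteq\pi[\beta k]$. ∎

Rankings also capture every rule that never drops an element when quotas rise. Suppose the sets $S(k)$, for $k\in\{0,\dots,n\}^N$, increase with $k$ and satisfy $|S(k)\cap U_j|\le\beta k_j$. Set all quotas other than $k_j$ to $n$, and order $U_j$ by time of entry as $k_j$ grows. The resulting ranking has $S(k)\subseteq\pi[\beta k]$. Our lower bounds therefore apply to all such rules.

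### 2.1 Ranking Algorithms and the Case of Two Parts

Let $\mathrm{Gr}_j(S,b)$ be the set chosen by $b$ greedy steps inside $U_j$, starting from $S$. Ties are broken by a fixed order, and the process stops if $U_j$ is exhausted. The simplest ranking lists each $U_j$ in its own greedy order, starting from $\emptyset$. A standard argument gives the following baseline.

**Proposition 2.3.** The separate greedy ranking is $(\beta,\frac{\beta}{\beta+N})$-universal for every integer $\beta\ge1$. In particular, $\beta^*(N,\epsilon)\le\lceil N/\epsilon\rceil$.

To improve on it, observe that a block of $U_j$ that is useful when the other parts have large quotas stays useful when they have smaller ones. One block can therefore make progress for a whole chain of quota vectors. With two parts, all vectors with a given $k_j$ form a single chain.

Let $N\ge2$ and $\mathcal K=\{0,1,2,4,\dots,2^{\lceil\log n\rceil}\}$. For each $j$ fix an index $j'\ne j$. A *$j$-line* is a maximal subset of $\mathcal K^N$ whose vectors agree outside coordinate $j'$. Each $j$-line is a chain on which $k_j$ is constant. We estimate $OPT(k)$ by
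$$W(k)=2\sum_j f(\mathrm{Gr}_j(\emptyset,k_j)).$$

**Algorithm 1** (`Sweep-Rank`)

1. Set $B_{j,a}\gets\emptyset$ for all $j\in[N]$ and $a\in\mathcal K$. Set $\theta\gets1$.
2. Repeat for $R=\lceil4N\ln(2N/\epsilon)\rceil$ rounds:
   - For each $k\in\mathcal K^N$, set $S(k)\gets\bigcup_j\bigcup_{a\le k_j}B_{j,a}$. These sets stay fixed during the round.
   - For each $j$ and each $j$-line, find the largest $k$ on the line for which $G=\mathrm{Gr}_j(S(k),k_j)$ satisfies $\Delta f(S(k),G)\ge\theta W(k)/(4N)$. If there is one, add $G$ to $B_{j,k_j}$.
   - Set $\theta\gets(1-\frac1{4N})\theta$.
3. Rank each $U_j$ by listing $B_{j,1},B_{j,2},B_{j,4},\dots$ without repetitions, followed by the remaining elements.

**Theorem 2.4.** `Sweep-Rank` makes $O(RN|\mathcal K|^Nn^2)$ queries and returns a $(4R|\mathcal K|^{N-2},1-\epsilon)$-universal ranking. In particular, $\beta^*(2,\epsilon)\le4\lceil8\ln(4/\epsilon)\rceil$.

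The logarithm is needed even with unlimited computation.

**Theorem 2.5.** $\beta^*(2,\epsilon)>\frac12\log(1/\epsilon)-1$.

Appendix A contains the proofs.

### 2.2 A Tight Bound for Three or More Parts

Our hard instances have many disjoint optimal solutions. Each is indispensable when only the parts that it meets are available.

**Definition 2.6.** Given $A_1,\dots,A_M\subseteq[N]$, let $E=\{(j,i):j\in A_i\}$, with $(j,i)$ belonging to part $j$. Put
$$O_i=A_i\times\{i\},\qquad F_i=\{(j,i')\in E:j\in A_i,\ i'\ne i\}.$$
For $V>0$ and $0<\eta\le1$, an *$(N,M,V,\eta)$-contractor* is such a system together with a monotone submodular $g:2^E\to[0,V]$, where $g(\emptyset)=0$ and every $i$ satisfies
$$g(O_i)=V,\qquad g(F_i\cup Y)\le(1-\eta)V+|Y|\quad\text{for all }Y\subseteq O_i.$$

A single element of value one is a $(1,1,1,1)$-contractor, which we call *trivial*.

The next lemma places many copies of a contractor in the same parts. Additional *selector* parts then pay for every copy but one, and their quotas decide which copy is left. This needs incomparable quota vectors for the selectors, which explains why the change occurs at three parts.

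**Lemma 2.7.** Take an $(N,M,V,\eta)$-contractor, an antichain of size $T$ in $\{0,\dots,L\}^m$ with $m\ge1$, and a positive integer $\beta\le\eta VMT/(4N)$. Put $w=\lceil2m\beta/\eta\rceil$. There is an instance with $N+m$ parts and $T|E|+m\sum_{\ell=1}^Lw^{\ell-1}$ elements that has no $(\beta,1-\epsilon)$-universal ranking for any $\epsilon<\eta/(4T)$. Consequently,
$$\beta^*(N+2,\epsilon)>\frac{\eta^2VM}{40N\epsilon}\qquad\text{for all }\epsilon\le\eta/5.\tag{1}$$

To match Proposition 2.3, we need $\eta V=\Omega(N)$ and $V=O(M)$.

**Lemma 2.8.** For all sufficiently large $N$ there is a contractor with $M=\lceil N\log^2N\rceil$, $M\le V=O(M)$ and $\eta V=N/3$.

**Theorem 2.9.** There is an absolute constant $c>0$ such that, for all $N\ge3$ and $\epsilon\le c/\log^2N$,
$$cN/\epsilon\le\beta^*(N,\epsilon)\le\lceil N/\epsilon\rceil.$$

For fixed $N$, Theorem 2.4 forces the hard instances to be large. The next result shows that its power of $\log n$ cannot be lowered, as one sees by taking $\epsilon=(\log n)^{-(N-2)}$.

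**Corollary 2.10.** For fixed $N\ge3$ and large $n$, reaching $(1-\epsilon)\tau$ on all instances with $n$ elements requires a budget factor
$$\Omega_N\big(\min\{1/\epsilon,\ (\log n/\log\log n)^{N-2}\}\big).$$

Appendix B contains the proofs.

### 2.3 Reaching a Small Fraction of the Threshold

Lemma 2.8 has $\eta=\Theta(1/\log^2N)$, so it says nothing about reaching, for example, $\tau/2$. For that we construct contractors with $\eta$ close to one.

The parts are the points of $\mathbb F_q^D$, and the sets $A_i$ are hyperplanes. When $t\gg D$, restricting the polynomials of degree at most $t$ to a hyperplane leaves only a small fraction of their dimension. This lets us give $F_i$ low rank. The main work is to keep $O_i$ at full rank while doing so.

**Lemma 2.11.** Fix $D\ge4$. For every sufficiently large prime $q$ there is a contractor in which $g$ is a matroid rank function and
$$N=q^D,\qquad 1-\eta=O_D\big(q^{-1/(4D^2)}\big),\qquad VM/N\ge q^{D-2}/4.$$

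**Theorem 2.12.** For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following properties.

(a) For all sufficiently large $N$, some matroid rank function with $N$ parts has no $(N^{1-\delta},N^{-c_\delta})$-universal ranking.

(b) For all $N\ge3$ and $\epsilon\le1/2$, we have $\beta^*(N,\epsilon)\ge c_\delta N^{1-\delta}/\epsilon$.

Appendix C contains the proofs. The hard instances in Sections 2.2 and 2.3 are analyzed by averaging over a fixed family of quota vectors, all with $OPT(k)=f(U)$. They therefore remain hard when $\tau=f(U)$ is announced in advance, and for random rankings judged by their expected value at each $p$.

## A Appendix for Section 2.1

Let $G=\mathrm{Gr}_j(S,b)$ with $b\ge1$. Greedy gains do not increase, so every element of $U_j$ has marginal value at most $\Delta f(S,G)/b$ with respect to $S\cup G$. Thus, for $O\subseteq U_j$,
$$\Delta f(S\cup G,O)\le\frac{|O|}{b}\,\Delta f(S,G).\tag{2}$$
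If $|O|\le b$, monotonicity then gives
$$\Delta f(S,O)\le\Delta f(S,G)+\Delta f(S\cup G,O)\le2\,\Delta f(S,G).\tag{3}$$

**Proof of Proposition 2.3.** Let $S=\pi[\beta k]$, and let $O$ attain $OPT(k)$. Write $S_j$ and $O_j$ for their intersections with $U_j$. If $k_j\ge1$, submodularity and (2) give
$$\Delta f(S,O_j)\le\Delta f(S_j,O_j)\le f(S_j)/\beta\le f(S)/\beta.$$
If $k_j=0$, then $O_j$ is empty. Hence $f(O)\le f(S)+\sum_j\Delta f(S,O_j)\le(1+N/\beta)f(S)$, and Lemma 2.2 applies. ∎

**Proof of Theorem 2.4.** Greedy sets are nested, so $W$ is nondecreasing in $k$. Subadditivity and (3) give $OPT(k)\le W(k)$. Each $\mathrm{Gr}_j(\emptyset,k_j)$ is feasible for $k$, so $W(k)\le2N\,OPT(k)$.

We claim that before each round, and after the last one with $S(k)$ recomputed,
$$OPT(k)-f(S(k))\le\theta W(k)\qquad\text{for all }k\in\mathcal K^N.\tag{4}$$
This holds initially. Consider a round and a vector $k$. If the left side of (4) is at most $\theta W(k)/2$, then (4) still holds after the round.

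Otherwise let $O$ attain $OPT(k)$. Some $j$ has $\Delta f(S(k),O\cap U_j)>\theta W(k)/(2N)$. By (3), $k$ passes the test on its $j$-line. The algorithm therefore selects some $k'\ge k$ with $k'_j=k_j$, and adds its block $G$ to $B_{j,k_j}$. This block belongs to the updated $S(k)$. Since $S(k)\subseteq S(k')$,
$$\Delta f(S(k),G)\ge\Delta f(S(k'),G)\ge\frac{\theta W(k')}{4N}\ge\frac{\theta W(k)}{4N}.$$
Thus (4) is preserved. At the end $\theta\le\epsilon/(2N)$, so $f(S(k))\ge(1-\epsilon)OPT(k)$ for all $k\in\mathcal K^N$.

There are $|\mathcal K|^{N-2}$ $j$-lines with $k_j=a$, so $|B_{j,a}|\le R|\mathcal K|^{N-2}a$. Given any quota vector $k$, cap its entries at $n$ and round them up to obtain $\bar k\in\mathcal K^N$. Then $OPT(\bar k)\ge OPT(k)$ and
$$\sum_{a\in\mathcal K,\ a\le\bar k_j}a\le2\bar k_j\le4k_j.$$
Hence $S(\bar k)\subseteq\pi[4R|\mathcal K|^{N-2}k]$, and Lemma 2.2 applies. Each round makes at most $N|\mathcal K|^N$ greedy calls, with $O(n^2)$ queries each. ∎

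**Proof of Theorem 2.5.** Let $\beta=\beta^*(2,\epsilon)$. Take $U_1=\{x_1,\dots,x_{\beta+1}\}$, and let $U_2$ be the disjoint union of sets $Y_1,\dots,Y_{\beta+1}$ with $|Y_s|=(6\beta)^s$. Define
$$f(X)=\sum_{s=1}^{\beta+1}4^{-s}\min\Big\{1,\ \mathbf 1[x_s\in X]+\frac{|X\cap Y_s|}{|Y_s|}\Big\}.$$
This function is monotone submodular, and $f(U)<1/3$.

In any ranking, some $x_s$ is absent from the first $\beta$ positions of $U_1$. Take $k=(1,\sum_{r<s}|Y_r|)$. Then $OPT(k)\ge\sum_{r\le s}4^{-r}$ and $\beta k_2\le|Y_s|/3$. Therefore
$$f(\pi[\beta k])\le\sum_{r<s}4^{-r}+\frac{4^{-s}}3+\sum_{r>s}4^{-r}\le OPT(k)-\frac{4^{-s}}3.$$
The relative loss exceeds $4^{-\beta-1}$. Hence $\epsilon>4^{-\beta-1}$. ∎

## B Appendix for Section 2.2

### B.1 Proof of Lemma 2.7

Let $\mathcal Z$ be the antichain. Take a disjoint copy $E^z$ of $E$ for each $z\in\mathcal Z$, and let $U_j$ be the union of the $j$-th parts of the copies. Add $m$ selector parts. Selector $r$ consists of disjoint levels $Y_{r,1},\dots,Y_{r,L}$ with $|Y_{r,\ell}|=w^{\ell-1}$. Define
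$$f(X)=\sum_{z\in\mathcal Z}\min\Big\{V,\ g(X\cap E^z)+V\sum_{r=1}^m\sum_{\ell>z_r}\frac{|X\cap Y_{r,\ell}|}{|Y_{r,\ell}|}\Big\}.$$
Truncation preserves monotone submodularity, so $f$ is monotone submodular. Also $f(U)=TV$.

For $z\in\mathcal Z$ and $i\in[M]$, define a quota vector $k^{z,i}$. Parts in $A_i$ have quota one, and the other original parts have quota zero. Selector $r$ has quota $w^{z_r-1}$ if $z_r\ge1$, and zero otherwise.

The copy $O_i^z$ of $O_i$, together with the levels $Y_{r,z_r}$ for which $z_r\ge1$, is feasible. It saturates summand $z$. For $z'\ne z$, the antichain property gives an $r$ with $z_r>z'_r$, so summand $z'$ is saturated too. Thus $OPT(k^{z,i})=TV$.

Fix a ranking, and let $X$ consist of the first $\beta$ elements of each original part. In $\pi[\beta k^{z,i}]$, each selector contributes at most $V\beta/w$ to summand $z$. The elements taken from $E^z$ lie in $F_i^z\cup(X\cap O_i^z)$. Since $m\beta/w\le\eta/2$,
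$$TV-f(\pi[\beta k^{z,i}])\ge\eta V/2-|X\cap O_i^z|.$$
The $MT$ sets $O_i^z$ are disjoint, and $|X|\le\beta N$. The average loss over $(z,i)$ is therefore at least
$$\frac{\eta V}{2}-\frac{\beta N}{MT}\ge\frac{\eta V}{4}.$$
This is an $\eta/(4T)$ fraction of the optimum, which proves the first claim.

For (1), put $T=\lfloor\eta/(5\epsilon)\rfloor\ge\eta/(10\epsilon)$, and use the antichain $\{(s,T-1-s):0\le s<T\}$. Since $\epsilon<\eta/(4T)$, we obtain $\beta^*(N+2,\epsilon)>\eta VMT/(4N)$. ∎

### B.2 Proof of Lemma 2.8

**The sets.** Let $s=\lceil4\log N\rceil$. Choose $A_1,\dots,A_M$ independently and uniformly among the subsets of $[N]$, and put
$$c_u=\max_{|P|=u}|\{i:P\subseteq A_i\}|.$$
With probability $1-o(1)$, the following all hold:

- Every $|A_i|$ is at least $N/3>s$, and no $A_i$ contains another.
- $c_u\le6M2^{-u}+(u+1)\log N$ for every $u<s$.
- $c_s<s$.

The first statement follows from Chernoff's bound and $\Pr[A_i\subseteq A_{i'}]=(3/4)^N$.

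For the second, let $y$ be the stated bound. A fixed $u$-set lies in at least $y$ of the $A_i$ with probability at most $(eM2^{-u}/y)^y\le2^{-y}\le N^{-u-1}$. Take a union bound over all $u$-sets and all $u<s$.

The third fails with probability at most $N^s(M2^{-s})^s\le N^{-s}$, since $M\le N^2$. Fix sets with all three properties.

**The function.** Define
$$\psi_i(u)=\begin{cases}u&u\le s,\\|A_i|&u>s,\end{cases}\qquad d_u=\begin{cases}1&u<s,\\N&u=s,\\0&u>s.\end{cases}$$
Then $0\le\psi_i(u+1)-\psi_i(u)\le d_u$. Define $h$ by
$$h(0)=0,\qquad h(u+1)-h(u)=\sum_{l=u}^sc_ld_l.$$
The function $h$ is nondecreasing, and for $u>s$ it equals
$$V:=\sum_{l=0}^s(l+1)c_ld_l\le24M+s^3\log N+(s+1)sN=O(M).$$
Also $V\ge c_0=M$.

For $X\subseteq E$, let $P(X)$ be the set of parts that $X$ meets. For $P\supseteq P(X)$, put
$$r_i(P,X)=\mathbf 1[P\subseteq A_i]\big(\psi_i(|P|)-|X\cap O_i|\big),\qquad G(P,X)=h(|P|)-\sum_ir_i(P,X).$$
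Since $|X\cap O_i|\le\min\{|P|,|A_i|\}$, every $r_i$ is nonnegative. Set $g(X)=G(P(X),X)$. Then $g(\emptyset)=0$ and $g\le V$.

**Monotonicity and submodularity.** For $j\notin P$, let $\mu_j(P,X)=G(P+j,X)-G(P,X)$. Write $u=|P|$. We check three properties.

(i) *$\mu_j$ is nonnegative.* Adding $j$ to $P$ changes at most $c_u$ of the $r_i$, and increases each by at most $d_u$. It increases $h$ by at least $c_ud_u$.

(ii) *$\mu_j$ is nonincreasing in $P$.* Take distinct $j,j'\notin P$. Suppressing $X$, consider the second difference of $-r_i$:
$$-r_i(P+j+j')+r_i(P+j)+r_i(P+j')-r_i(P).$$
It is zero unless $P\subseteq A_i$. In that case there are three possibilities.

- If neither $j$ nor $j'$ lies in $A_i$, it equals $-r_i(P)\le0$.
- If exactly one does, it equals $\psi_i(u+1)-\psi_i(u)\le d_u$.
- If both do, it equals $[\psi_i(u+1)-\psi_i(u)]-[\psi_i(u+2)-\psi_i(u+1)]\le d_u$.

These terms sum to at most $c_ud_u$, while the second difference of $h$ is $-c_ud_u$. Hence $\mu_j(P+j',X)\le\mu_j(P,X)$.

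(iii) *$\mu_j$ is nonincreasing in $X$.* Adding a new element $(j',i)$ with $j'\in P$ to $X$ changes $\mu_j(P,X)$ by $\mathbf 1[P+j\subseteq A_i]-\mathbf 1[P\subseteq A_i]\le0$.

The marginal value under $g$ of an element $(j,i)\notin X$ is
$$\mathbf 1[P(X)+j\subseteq A_i]+\begin{cases}\mu_j(P(X),X)&j\notin P(X),\\0&j\in P(X).\end{cases}$$
It is nonnegative by (i). Its first term is nonincreasing in $X$. So is its second term, by (i)–(iii): to pass from $X$ to a superset, first enlarge $P$ and then enlarge $X$. Thus $g$ is monotone submodular.

**The values.** No other set contains $A_i$, and $|A_i|>s$. Hence $g(O_i)=V$. For $Y\subseteq O_i$, property (i) gives
$$g(F_i\cup Y)\le G(A_i,F_i\cup Y)=V-|A_i|+|Y|\le V-N/3+|Y|.\qquad∎$$

### B.3 Proofs of Theorem 2.9 and Corollary 2.10

**Proof of Theorem 2.9.** The upper bound is Proposition 2.3.

The contractor of Lemma 2.8 has $\eta=\Omega(1/\log^2N)$ and $\eta^2VM/N=NM/(9V)=\Omega(N)$. Inequality (1) therefore proves the lower bound when the number of parts exceeds an absolute constant. The trivial contractor in (1) gives
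$$\beta^*(3,\epsilon)>\frac1{40\epsilon}\qquad\text{for }\epsilon\le1/5.\tag{5}$$
This covers the remaining values of $N$ after decreasing $c$. ∎

When $N$ is large and $\log(1/\epsilon)\le N/5$, the hard instances can be made polynomially large in $N$ and $1/\epsilon$. Use half of the parts for the contractor, and take the antichain from the middle layer of $\{0,1\}^m$ with $m=2\lceil\log(T+1)\rceil$. All quotas are then zero or one.

**Proof of Corollary 2.10.** Use the trivial contractor and $m=N-1$. The vectors in $\{0,\dots,L\}^m$ with a given coordinate sum form an antichain, and one of these antichains has size at least $(L+1)^m/(mL+1)\ge L^{N-2}/N$. Take a sub-antichain of size
$$T=\big\lfloor\min\{1/(5\epsilon),\,L^{N-2}/N\}\big\rfloor,$$
and put $\beta=\lfloor T/4\rfloor$. We may assume $T\ge4$, since otherwise the claimed bound is a constant.

Lemma 2.7 rules out the factor $\beta$ on an instance with at most $T+N(NT)^L=2^{O_N(L\log L)}$ elements. Choose $L=\Theta_N(\log n/\log\log n)$ so that this is at most $n$, and pad with worthless elements. ∎

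## C Appendix for Section 2.3

### C.1 Proof of Lemma 2.11

Set
$$t=\big\lfloor q^{1/(4D^2)}\big\rfloor,\qquad C=\binom{t+D}{D},\qquad C'=\binom{Dt+D}{D},\qquad\lambda=\Big\lfloor\frac{q}{2C^2C'}\Big\rfloor.$$
We have $C^2C'=O_D(q^{3/(4D)})$. For large $q$ it follows that $\lambda\ge q^{1-1/D}\ge t>2D$ and $t+1\le q/2$.

**The hyperplanes.** Identify $[N]$ with $\Omega=\mathbb F_q^D$, and fix $\Lambda\subseteq\mathbb F_q$ of size $\lambda$. The sets $A_i$ are the zero sets of the $M=q\lambda^{D-1}$ polynomials
$$\ell_i(x)=x_D-u_1x_1-\dots-u_{D-1}x_{D-1}-b,\qquad u\in\Lambda^{D-1},\ b\in\mathbb F_q.$$
We use two facts about them.

**(H1)** An affine subspace of dimension $e\le D-1$ lies in at most $\lambda^{D-1-e}$ of the $A_i$.

Indeed, if it lies in one of them, its direction space projects injectively onto the first $D-1$ coordinates. Containment then imposes $e$ independent affine equations on $u$. So some $D-1-e$ coordinates of $u$ determine the others, and $u$ determines $b$.

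**(H2)** A polynomial of degree at most $d$ that is not divisible by $\ell_i$ has at most $dq^{D-2}$ zeros on $A_i$.

Substituting for $x_D$ leaves a nonzero polynomial in $D-1$ variables. Now apply the Schwartz–Zippel lemma [12]: a nonzero polynomial of degree at most $d$ has at most $dq^{r-1}$ zeros in $\mathbb F_q^r$.

**Closure.** Map each point of $\Omega$ to the vector of values of the $C$ monomials of degree at most $t$. Let $\rho$ and $\operatorname{cl}$ be the rank and closure in the resulting linear matroid. Thus $x\in\operatorname{cl}(P)$ exactly when every polynomial of degree at most $t$ that vanishes on $P$ also vanishes at $x$.

Closed sets are called *flats*, and flats other than $\Omega$ are *proper*. The empty set and all the $A_i$ are flats. Since $t<q$,
$$\rho(\Omega)=C,\qquad\rho(A_i)\le\binom{t+D-1}{D-1}\le\frac{CD}{t}.$$

For a flat $P$, define
$$Z(P)=\{(x,i)\in E:x\in\operatorname{cl}(P\setminus A_i)\}.$$
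The set $Z(P)$ increases with $P$, and $(x,i)\in Z(P)$ implies $x\in P$.

**Lemma C.1.** We have $Z(\Omega)=E$ and $F_i\subseteq Z(A_i)$ for all $i$. Every proper flat $P$ satisfies $|Z(P)\cap O_i|\le tq^{D-2}$ for all $i$.

*Proof.* Let $\phi$ have degree at most $t$. If $\phi$ vanishes outside $A_i$, then $\phi\ell_i$ vanishes on $\Omega$ and has degree below $q$. Hence $\phi=0$, which proves $Z(\Omega)=E$.

If $\phi$ vanishes on $A_i\setminus A_{i'}$ for some $i'\ne i$, then $\phi\ell_{i'}$ vanishes on $A_i$. By (H2), $\ell_i$ divides $\phi\ell_{i'}$, and therefore divides $\phi$. So $A_i\subseteq\operatorname{cl}(A_i\setminus A_{i'})$, which gives $F_i\subseteq Z(A_i)$.

If $P$ is proper, choose a nonzero $\phi$ of degree at most $t$ vanishing on $P$. Write $\phi=\ell_i^a\psi$, with $a\ge0$ and $\ell_i\nmid\psi$. Then $\psi$ vanishes on $P\setminus A_i$, and hence on its closure. Apply (H2) to $\psi$. ∎

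The next lemma says that $Z$ almost preserves intersections. Put $\kappa=C'\lambda q^{D-2}$.

**Lemma C.2.** For proper flats $P$ and $Q$,
$$\big|(Z(P)\cap Z(Q))\setminus Z(P\cap Q)\big|\le\kappa.$$

*Proof.* Let $R=P\cap Q$, which is a flat. Call $(x,i)\in E$ *exceptional* if $x\in R$ and $(x,i)\notin Z(R)$. Every element to be counted is exceptional and lies in $Z(P)$. For each exceptional $(x,i)$, choose a polynomial $\phi_{x,i}$ of degree at most $t$ that vanishes on $R\setminus A_i$ but not at $x$.

Let $R'$ be the set of points that occur in exceptional elements. For $x\in R'$, let $L_x$ be the intersection of all $A_i$ for which $(x,i)$ is exceptional. This affine subspace contains $x$ and is already the intersection of at most $D$ of those hyperplanes. The product $\Phi_x$ of the corresponding $\phi_{x,i}$ has degree at most $Dt$, vanishes on $R\setminus L_x$, and is nonzero at $x$.

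Choose points $x_1,x_2,\dots$ as follows. Among the points of $R'$ outside $L_{x_1}\cup\dots\cup L_{x_{r-1}}$, let $x_r$ minimize $\dim L_x$. Stop when no such point remains.

We have $\Phi_{x_r}(x_r)\ne0$ and $\Phi_{x_r}(x_{r'})=0$ for $r'>r$. The polynomials $\Phi_{x_r}$ are therefore linearly independent, so the process has at most $C'$ steps.

Assign each $x\in R'$ to the first step $r$ with $x\in L_{x_r}$. Fix a step $r$ and put $e=\dim L_{x_r}$. Every point $x$ assigned to it was a candidate at that step, so $\dim L_x\ge e$. By (H1), such a point occurs in at most $\lambda^{D-1-e}$ exceptional elements. We bound the number of counted elements whose point is assigned to step $r$.

- Suppose $e\le D-2$. There are at most $q^e\lambda^{D-1-e}\le\lambda q^{D-2}$ of them.
- Suppose $L_{x_r}=A_i$ and $A_i\not\subseteq R$. Since $R$ is a flat, some polynomial of degree at most $t$ vanishes on $R$ but not on all of $A_i$. By (H2), $|R\cap A_i|\le tq^{D-2}$. Each assigned point contributes at most one element.
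- Suppose $L_{x_r}=A_i\subseteq R$. Then $F_i\subseteq Z(R)$ by Lemma C.1, so the counted elements lie in $O_i\cap Z(P)$. The same lemma bounds their number by $tq^{D-2}$.

Since $t\le\lambda$, each of the at most $C'$ steps accounts for at most $\lambda q^{D-2}$ elements. ∎

**The matroid.** Let $\varphi(r)=r(2C-r)$ for $0\le r\le C$, and $\varphi(r)=C^2$ for $r>C$. This function is nondecreasing and concave. Define
$$h(P)=\kappa\,\varphi(\rho(P)),\qquad g(X)=\min_{P\text{ a flat}}\big\{h(P)+|X\setminus Z(P)|\big\}.$$

Suppose that $P$ and $Q$ are incomparable flats, so both are proper. Let $J=\operatorname{cl}(P\cup Q)$, and let $r_0,r_1,r_2$ be the ranks of $P\cap Q$, $P$ and $Q$. Both $r_1$ and $r_2$ lie strictly between $r_0$ and $C$, and $\rho(J)\le r_1+r_2-r_0$. Writing $\varphi'(r)=\varphi(r+1)-\varphi(r)$, we get
$$h(P)+h(Q)-h(P\cap Q)-h(J)\ge\kappa\sum_{a=0}^{r_1-r_0-1}\big(\varphi'(r_0+a)-\varphi'(r_2+a)\big)\ge2\kappa.\tag{6}$$
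The last inequality holds because every term is nonnegative and the first equals $2(r_2-r_0)$.

Now let $P$ and $Q$ be any flats attaining $g(X)$ and $g(Y)$, and again put $J=\operatorname{cl}(P\cup Q)$. Checking one element at a time shows that
$$|X\setminus Z(P)|+|Y\setminus Z(Q)|\ge|(X\cup Y)\setminus Z(J)|+|(X\cap Y)\setminus(Z(P)\cap Z(Q))|.$$
If $P$ and $Q$ are comparable, then $\{J,P\cap Q\}=\{P,Q\}$ and $Z(P)\cap Z(Q)=Z(P\cap Q)$. If they are incomparable, replacing $Z(P)\cap Z(Q)$ by $Z(P\cap Q)$ costs at most $\kappa$ by Lemma C.2, and (6) pays for it. In both cases,
$$g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y).$$
The function $g$ is also monotone and integer valued. Taking $P=\emptyset$ gives $0\le g(X)\le|X|$. Hence $g$ is a matroid rank function.

**The values.** Put $V=h(\Omega)=C^2C'\lambda q^{D-2}$. The choice of $\lambda$ gives $q^{D-1}/4\le V\le q^{D-1}/2$. Since $Z(\Omega)=E$, we have $g\le V$.

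For every proper flat $P$, Lemma C.1 gives $|O_i\setminus Z(P)|\ge q^{D-1}-tq^{D-2}\ge V$. Hence $g(O_i)=V$. For $Y\subseteq O_i$, taking $P=A_i$ gives
$$g(F_i\cup Y)\le2\kappa C\rho(A_i)+|Y|\le\frac{2D}{t}V+|Y|.$$
We may therefore take $\eta=1-2D/t$. Finally, $VM/N\ge\lambda^{D-1}/4\ge q^{D-2}/4$. This proves Lemma 2.11. ∎

### C.2 Proof of Theorem 2.12

Fix an integer $D>3/\delta$. For large $N$, Bertrand's postulate gives a prime $q$ with $q^D\le N-2\le(2q)^D$. Take the contractor of Lemma 2.11 on $q^D$ parts.

For (a), pad it to $N$ parts with elements of rank zero. Put $\beta=q^{D-3}$, which is at least $N^{1-\delta}$ for large $N$. Given a ranking, let $X$ contain the first $\beta$ elements of each original part. The quota vector $\mathbf 1_{A_i}$ has optimum $V$, whereas
$$\frac1M\sum_{i=1}^M\frac{g(\pi[\beta\mathbf 1_{A_i}])}{V}\le1-\eta+\frac{|X|}{MV}\le1-\eta+\frac{\beta q^D}{MV}\le1-\eta+\frac4q.$$
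For large $N$ this is below $N^{-1/(5D^3)}$. Lemma 2.2 now gives (a) for any $c_\delta\le1/(5D^3)$.

For (b), first let $N$ be large, so that $\eta\ge1/2$. If $\epsilon\le1/10$, inequality (1) gives
$$\beta^*(N,\epsilon)>\frac{q^{D-2}}{640\,\epsilon}\ge\frac{N^{1-\delta}}{640\,\epsilon}.$$
If $1/10<\epsilon\le1/2$, part (a) gives $\beta^*(N,\epsilon)>N^{1-\delta}$. The finitely many remaining values of $N$ follow from (5) and $\beta^*\ge1$, after decreasing $c_\delta$. ∎
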